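# Lower Bounds on the Number of Solver Calls for Calculating Stability Radii

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms that calculate the stability radius of an $\epsilon$–optimal solution of a min–sum binary program and that access the feasible set only by calling a solver, with arbitrary objective vectors. There are $w$ unstable coefficients and any number of stable ones. For suitable $\epsilon$, such as $\epsilon=1/(2w)$ or any irrational $\epsilon$, deterministic algorithms need exactly $\lfloor (w+2)^2/4\rfloor$ calls in the worst case. The $O(w^2)$ bound of Chakravarti and Wagelmans is therefore optimal in this model. For the same $\epsilon$, randomized algorithms need at least $w^{4/3-o(1)}$ calls. For the tolerance radius and every $\epsilon$, the optimal number of calls is $2^w-1$ or $2^w$ without randomization, and $w^{2\pm o(1)}$ with it.

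**Keywords:** Stability radius, Tolerance approach, Binary programming, Oracle complexity, Randomized algorithms

## 1 Introduction

Consider a binary program

$$(P):\ \min\{c\cdot x \mid x\in X\},\qquad X\subseteq\{0,1\}^n,$$

and a solution $\bar x\in X$ that is $\epsilon$–optimal for some $\epsilon\ge0$, so that $c\cdot\bar x\le(1+\epsilon)\,c\cdot x$ for all $x\in X$. The coefficients $c_1,\dots,c_w$ are *unstable* and the others are *stable*. The *stability radius* is the largest $\rho$ such that $\bar x$ stays $\epsilon$–optimal when each unstable coefficient moves by at most $\rho$. If $c_i$ may move by $\rho|c_i|$ instead, as in Wendell [15], one obtains the *tolerance radius*. See Sotskov, Leontev and Gordeev [12] for a survey and Friedlander [7] for a recent smoothed analysis.

Van Hoesel and Wagelmans [13] showed that a polynomial algorithm for the stability radius yields one for (P). In the other direction, Chakravarti and Wagelmans [2] calculated the stability radius by solving $O(w^2)$ instances of (P), whatever $n$ and $c$ are. Their count does not carry over to the tolerance radius, for which they used parametric search.

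Both radii are values of ratio problems. Such problems can be solved by Dinkelbach's method [6], surveyed by Radzik [11]. Dadush, Koh, Natura and Végh [5] gave a variant with $O(n\log n)$ iterations. Wang, Chen and Xia [14] proved lower bounds for deterministic methods on continuous ratio problems, when every call belongs to the usual one–parameter family of objectives. Lower bounds for arbitrary linear objectives are known for other tasks, such as nonlinear optimization over independence systems (Lee, Onn and Weismantel [9]). We know of no such bound for stability radii.

In our model an algorithm is given $n,w,c,\epsilon$ and $\bar x$. It learns about $X$ only through *calls*: it submits any vector in $\mathbb R^n$ and a solver returns a minimizer over $X$. All other computation is free. The algorithm must work however the solver breaks ties, and a randomized algorithm must be correct with probability at least $2/3$ on each instance. We count calls in the worst case for given $w$ and $\epsilon$.

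The answer depends on the arithmetic of $\epsilon$. Let $T$ be the denominator of $(1-\epsilon)/(1+\epsilon)$ in lowest terms, with $T=\infty$ for irrational $\epsilon$. For example, $T=1$ for $\epsilon=0$, and $T=2w+1$ for $\epsilon=1/(2w)$. We will prove the following.

| | deterministic | randomized |
|---|---|---|
| stability radius | $\Theta(w\min\{T,w\})$ | at least $w^{1-o(1)}\min\{T,w^{1/3}\}$ |
| tolerance radius | $2^w-1$ or $2^w$ | between $w^{2-o(1)}$ and $O(w^2\log^2w)$ |

The first entry is exactly $\lfloor(w+2)^2/4\rfloor$ when $T>\lceil w/2\rceil$. For $T\le w^{1/3}$, the first row shows that randomization saves at most a factor $w^{o(1)}$. For larger $T$ we do not prove a matching randomized upper bound.

Our hard instances have many stable variables. This is unavoidable for superlinear bounds, since bisection over the at most $2^n$ candidate values of the radius takes $O(n)$ calls. For rational $\epsilon$, the number of variables is polynomial in $w$, $\log T$ and the lower bound itself. The results do not restrict algorithms that use the structure of a particular set $X$.

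## 2 Counting calls for deterministic algorithms

We treat both radii together by letting $c_i$ move by $\rho a_i$, where $a_i=1$ or $a_i=|c_i|$. Write $y$ for the first $w$ components of $x$, and $\bar y$ for those of $\bar x$. Put

$$g(x)=c\cdot x-\frac{c\cdot\bar x}{1+\epsilon},\qquad s(y)=\sum_{i=1}^w a_i\Big|y_i-\frac{\bar x_i}{1+\epsilon}\Big|.$$

We call $s(y)$ the *slope* of $y$. On $\{0,1\}^w$ it is affine, say $s(y)=s(0)+d\cdot y$. We have $g\ge0$ on $X$, and the worst perturbation of size $\rho$ lowers $g(x)$ by $\rho s(y)$. Hence, as in [2], the radius is

$$\min\{g(x)/s(y)\mid x\in X,\ s(y)>0\}. \tag{1}$$

Let $S$ be the number of distinct positive values of $s$ on $\{0,1\}^w$. The standard analysis of Dinkelbach's method shows that $S$ calls suffice. Start with $\rho$ above every finite ratio on the cube and minimize $g-\rho s$. If the minimum is non–negative, the radius is $\rho$, or $\infty$ at the first call. Otherwise replace $\rho$ by the ratio $\rho'<\rho$ of the minimizer $x$. Any $x'\in X$ with $g(x')<\rho's(y')$ satisfies

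$$(\rho'-\rho)s(y)=g(x)-\rho s(y)\le g(x')-\rho s(y')<(\rho'-\rho)s(y'),$$

so $0<s(y')<s(y)$. The slopes therefore decrease strictly, and we may stop on reaching the smallest positive one.

We will show that no deterministic algorithm does better. The obstacle is that an arbitrary objective can use individual variables, stable ones included, to single out a good solution.

### 2.1 Stable components

We first encode integers by stable variables so that an arbitrary objective can do little more than charge one price per unit of the encoded integer.

**Lemma 2.1** *For integers $B\ge2$ and $K\ge1$ there are integers $\nu=O(KB\log(KB))$ and $V\ge2^B$ with the following property. For $z\in\{0,1\}^{(B+1)\nu}$ put*

$$\mathrm{val}(z)=\sum_{k=0}^B\sum_{j=1}^\nu2^kz_{kj}-V.$$

*There are independent random sets $Z_1,\dots,Z_K$ of such vectors, and a number $\alpha=\alpha(p)$ for every objective $p$, such that for each fixed $p$ and $t$ the following holds with probability at least $1-1/(50K)$. For every integer $v$ with $|v|\le2^{B-1}$, some $z\in Z_t$ has $\mathrm{val}(z)=v$ and*

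$$p\cdot z-\alpha\,\mathrm{val}(z)\le p\cdot z'-\alpha\,\mathrm{val}(z')\quad\forall z'\in Z_{t+1}\cup\dots\cup Z_K. \tag{2}$$

**Proof.** Let $\nu$ be even and $n'=(B+1)\nu$. Let $V$ be a most frequent value of $\sum2^kz_{kj}$. By complementation we may take it to be at least half the largest value, so $V\ge2^B$. The set $\Omega=\{z: |\mathrm{val}(z)|\le2^{B-1}\}$ has at least $2^{n'}/(\nu2^{B+1})$ elements.

Fix $p$. For each $k$, split the variables $z_{kj}$ into a cheap half with $p_{kj}\le2^k\alpha_k$ and an expensive half with $p_{kj}\ge2^k\alpha_k$, where $2^k\alpha_k$ is a median. Put $\alpha=\alpha_B$ and call $p\cdot z-\alpha\,\mathrm{val}(z)$ the reduced cost. Call $z$ *regular* if it has at least two zeros in every cheap half and at least two ones in every expensive half. At most $I=(B+1)(\nu+2)2^{n'-\nu/2}$ vectors are irregular.

Let $z'\in\Omega$ be regular and $|v|\le2^{B-1}$. We claim that changing at most $2B+2$ components of $z'$ gives a vector of value $v$ and no larger reduced cost. Put $\Delta=v-\mathrm{val}(z')$, $\kappa_0=\Delta$ and $\kappa_{B+1}=0$. For $1\le k\le B$, let $\kappa_k$ be $\Delta/2^k$ rounded down if $\alpha_k\ge\alpha_{k-1}$, and rounded up otherwise. The integers $e_k=\kappa_k-2\kappa_{k+1}$ satisfy $|e_k|\le2$ and $\sum2^ke_k=\Delta$. If $e_k>0$, switch on $e_k$ cheap variables of weight $2^k$. If $e_k<0$, switch off $|e_k|$ expensive ones. The change in $p\cdot z'$ is at most

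$$\sum_{k=0}^B\alpha_k2^ke_k=\alpha_0\Delta+\sum_{k=1}^B(\alpha_k-\alpha_{k-1})2^k\kappa_k\le\alpha\Delta,$$

which proves the claim. Any vector arises in this way from at most $\Lambda=(n'+1)^{2B+2}$ vectors $z'$.

Put $R=100K^2(B+1)\Lambda$. Some $\nu=O(KB\log(KB))$ makes $2IR^{2K}\le|\Omega|$. Let $Z_t$ contain each element of $\Omega$ independently with probability $1/(2IR^{2t-1})$. This definition does not involve $p$.

Let $W$ consist of the $2IR^{2t}$ elements of $\Omega$ of smallest reduced cost. The probability that some $Z_j$ with $j>t$ meets $W$ is at most $K/R\le1/(100K)$. At least half of $W$ is regular. So for each $v$, at least $IR^{2t}/\Lambda$ vectors have value $v$ and reduced cost at most the maximum over $W$. The set $Z_t$ misses all of them with probability at most $e^{-50K^2(B+1)}$. Summing over $v$ gives at most $1/(100K)$. If neither event occurs, (2) holds. □

### 2.2 Unstable components

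Fix $\epsilon$, $\bar y$ and positive integers $a_1,\dots,a_w$. Our instances will have $c_i=a_i$ for $i\le w$. Thus (1) is their tolerance radius, and also their stability radius when all $a_i=1$. For $Q\in\mathbb R^w$ define

$$\mu(Q)=\min\{|Q\cdot(y-y')| : y,y'\in\{0,1\}^w,\ s(y)\ne s(y')\}.$$

Consider a game with $K$ rounds. In round $t$ a *seeker* names $Q_t\in\mathbb R^w$. A *hider* then reveals a nonempty set $Y_t\subseteq\{0,1\}^w$ of vectors of positive slope. The hider wins if, for every $t$,

$$\min_{y\in Y_t}Q_t\cdot y+\mu(Q_t)\le Q_t\cdot y'\quad\forall y'\in Y_{t+1}\cup\dots\cup Y_K. \tag{3}$$

Let $A=\sum a_i$. Let $\eta\in(0,1]$ be a lower bound on the positive slopes and on the differences between distinct slopes.

**Lemma 2.2** *(a) If the hider can always win, every deterministic algorithm needs at least $K$ calls.*

*(b) If the hider can draw $Y_1,\dots,Y_K$ before the game starts and win with probability at least $0.9$ against every seeker, every randomized algorithm needs at least $K$ calls.*

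*In both cases the instances have positive costs, and $n$ is polynomial in $K$, $w$ and $\log(A/\eta)$.*

**Proof.** Put $\Gamma=\lceil240K4^wA/\eta\rceil$ and $u=\Gamma^{-K-1}$. Apply Lemma 2.1 with the least $B$ for which $2^{B-1}\ge A/u$. The variables are $x=(y,z,x_n)$, and $z_{kj}$ costs $u2^k$. Let $\bar x=(\bar y,0,1)$, and choose $c_n$ so that $c\cdot\bar x=(1+\epsilon)uV$. Since $uV\ge2A$, we have $c_n>0$. The bound on $n$ follows from $B=O(K\log\Gamma)$. Note that $0\le s\le A$, that $g(\bar x)\ge s(\bar y)$, and that

$$g(y,z,0)=a\cdot y+u\,\mathrm{val}(z).$$

Draw $\xi_1,\dots,\xi_K$ independently and uniformly from $[1,2]$. Put $r_0=1$ and $r_t=r_{t-1}-\xi_t\Gamma^{-t}>0$, and define

$$v_t(y)=\lceil(r_ts(y)-a\cdot y)/u\rceil,\qquad X_t=\{(y,z,0)\mid y\in Y_t,\ z\in Z_t,\ \mathrm{val}(z)=v_t(y)\}.$$

Then $|v_t(y)|\le2^{B-1}$, and $r_ts\le g<r_ts+u$ on $X_t$. Let $X_0=\{\bar x\}$ and $X^k=X_0\cup\dots\cup X_k$. The solution $\bar x$ is $\epsilon$–optimal in every $X^k$. The solver for $X^k$ breaks ties in favor of the set $X_t$ of smallest index, and then lexicographically.

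We use an algorithm that makes at most $K-1$ calls as a seeker. Let $q$ and $p$ be the $y$–part and the $z$–part of its $t$th objective, or zero if there is no $t$th call. Put $\alpha=\alpha(p)$ and $\beta=\alpha/u$, and name

$$Q_t=q+\beta(r_td-a).$$

After the hider reveals $Y_t$, answer the call with the solver for $X^t$.

The pair $(q,p)$ is independent of $\xi_t$ and of $Z_t,\dots,Z_K$. So the conclusion of Lemma 2.1 holds in all rounds with probability at least $0.98$. If $s(y)\ne s(y')$, then $Q_t\cdot(y-y')$ is affine in $\xi_t$, with a coefficient of absolute value at least $|\beta|\eta\Gamma^{-t}$. A union bound over pairs and rounds shows that

$$\mu(Q_t)\ge6A|\beta|\Gamma^{-t-1} \tag{4}$$

in all rounds, except with probability $K4^w\cdot12A/(\eta\Gamma)\le0.05$. Thus, with probability above $0.8$, both events occur and the hider wins. Assume this from now on.

Consider round $t$. For every $j\ge t$ and every $y$,

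$$\big|q\cdot y+\alpha v_j(y)-Q_t\cdot y-\beta r_ts(0)\big|\le|\beta|\big((r_t-r_j)A+u\big),$$

where $r_t-r_j\le4\Gamma^{-t-1}$ and $u\le\Gamma^{-t-1}$. Let $y$ minimize $Q_t$ over $Y_t$, and let $(y',z',0)\in X_j$ with $j>t$. The two errors add up to at most $(4A+2)|\beta|\Gamma^{-t-1}$, so (3) and (4) give

$$q\cdot y+\alpha v_t(y)\le q\cdot y'+\alpha v_j(y').$$

Adding (2) for $v=v_t(y)$ yields an element of $X_t$ that is at least as good as $(y',z',0)$ for this call. Hence the solvers for $X^{K-1}$ and $X^K$ both give all the answers that we gave.

The radius for $X^{K-1}$ is at least $r_{K-1}$. Since $X_K$ is nonempty, the radius for $X^K$ is less than $r_K+u/\eta\le r_{K-1}$. So the algorithm is wrong on one of the two instances, which proves (a).

In case (b), both instances are independent of the algorithm's coins. If we choose between them at random, the error probability exceeds $0.4$. By averaging, as in Yao [16], it exceeds $0.4$ on some fixed instance. □

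The radius for $X^K$ is below 1. The lower bounds therefore also hold when the perturbed coefficients must remain non–negative.

### 2.3 Exact counts

**Theorem 2.1** *Fix $\epsilon$, $\bar y$ and positive integers $c_i=a_i$ for $i\le w$, and leave the stable part of the instance unrestricted. The optimal worst–case number of calls of a deterministic algorithm for (1) is exactly $S$.*

**Proof.** We have seen that $S$ calls suffice. For the lower bound, the hider plays $Y_t=\{y^t\}$, where $y^t$ minimizes $Q_t$ among the vectors whose slope is positive and has not been used yet. This is possible for $S$ rounds. For $j>t$ we have $Q_t\cdot y^j\ge Q_t\cdot y^t$ and $s(y^j)\ne s(y^t)$, which gives (3). □

For the stability radius, suppose that $\bar y$ has $b$ ones. The slopes are

$$\frac b{1+\epsilon}+j-i\,\frac{1-\epsilon}{1+\epsilon},\qquad 0\le i\le b,\quad 0\le j\le w-b. \tag{5}$$

There are at most $(b+1)(w-b+1)\le\lfloor(w+2)^2/4\rfloor$ of them. For finite $T$ they are multiples of $1/(2T)$ in $[0,w]$. Hence $S\le2wT$, and we may take $\eta=1/(2T)$.

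Now let $b=\lceil w/2\rceil$. The pairs $(i,j)$ with $i<T$ give distinct slopes, and all slopes are positive if $\epsilon>0$. For $\epsilon=0$ the slopes are $0,1,\dots,w$. This proves the main result of this section.

**Theorem 2.2** *With $n$ unrestricted, the optimal number of calls of a deterministic algorithm for the stability radius is $\Theta(w\min\{T,w\})$. It is exactly $\lfloor(w+2)^2/4\rfloor$ if $T>\lceil w/2\rceil$, and exactly $w$ if $\epsilon=0$.*

For the tolerance radius, $S\le2^w$ always holds. Taking $\bar y=0$ and $c_i=2^{i-1}$ gives $S=2^w-1$.

**Theorem 2.3** *For every $\epsilon\ge0$, the tolerance radius can be calculated deterministically with $2^w$ calls. At least $2^w-1$ calls are necessary, on instances with $n=2^{O(w)}$.*

## 3 Counting calls for randomized algorithms

The hider must now choose all the sets without seeing the objectives. Throughout the lower bound proofs, $w$ is sufficiently large and $L=\lceil3\ln w\rceil$.

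Both $s(y)$ and $Q\cdot y$ are sums over coordinates, so they make sense for vectors defined on only some coordinates. A *gadget with $D$ states* is a set of coordinates together with $D$ nonempty sets of 0/1 vectors on them, the *states*, such that vectors from different states have different slopes.

An *$(N,D)$–system* consists of $N$ such gadgets on disjoint coordinate sets, and fixed values for the remaining coordinates. We require $N$ and $D$ to be positive multiples of 6. Its *points* are the vectors in $\{0,1\}^w$ that take the fixed values and lie in some state of every gadget. Clearly $N\le w$.

Given $Q$, the *price* of a state is the minimum of $Q$ over it. Prices of different states of a gadget differ by at least $\mu(Q)$. For a system $C$, let $\mathrm{lo}(C)$ be the sum of the lowest prices of its gadgets, plus the contribution of the fixed coordinates. This is the minimum of $Q$ over its points. Define $\mathrm{hi}(C)$ in the same way with the highest prices.

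### 3.1 Random cells

Fix an $(N,D)$–system $C$ and put

$$m=6\Big\lfloor\frac{\sqrt{\min\{N,D\}}}{300L}\Big\rfloor,\qquad\text{so that}\quad N,D\ge2500m^2L^2.$$

Assume $m>0$. A *random cell* $C'$ is formed by the following independent, uniform choices.

1. Each gadget receives an ordered pair of its states, possibly equal, and a label in $\{1,\dots,m\}$. The points of $C'$ are the points of $C$ that use only chosen states.
2. The gadgets with label $i$ are merged. A random function $\varphi_i$ maps the possible total slopes on their coordinates to $\{1,\dots,m\}$. State $j$ of the merged gadget consists of the vectors that use only chosen states and whose total slope is mapped to $j$.

The cell is *valid* if all the new states are nonempty. It is then an $(m,m)$–system. For an invalid cell we put $\mathrm{hi}(C')=\infty$, while $\mathrm{lo}(C')$ remains the minimum of $Q$ over its points.

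The next lemma says that, even far into the tail, a cell is almost as likely to be cheap in all combinations of its states as in one.

**Lemma 3.1** *For every $Q$ with $\mu(Q)>0$ and every real $\tau$,*

$$\Pr[\mathrm{lo}(C')<\tau+\mu(Q)]\le64\Pr[\mathrm{hi}(C')<\tau]+66e^{-N/144}.$$

**Proof.** Divide the states of each gadget of $C$ by price into $h=D/3$ low, $h$ middle and $h$ high ones. Let $\sigma_b\ge\mu(Q)$ be the difference between the extreme middle prices of gadget $b$. Number the gadgets so that $\sigma_1\le\dots\le\sigma_N$, and put $\sigma=\sigma_{N/2}$. Call the first $N/2$ gadgets *light* and the others *heavy*.

Write $\mathrm{lo}(C')=U+U'$, where $U'$ is the contribution of the light gadgets. The two terms are independent. Put

$$F(\tau)=\Pr[U<\tau],\qquad\zeta=2e^{-N/144},\qquad G=F+\zeta.$$

We first use the heavy gadgets to show that

$$G(\tau+\sigma)\le4G(\tau)\quad\text{for all }\tau. \tag{6}$$

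Let $J'$ be the set of heavy gadgets whose chosen states are both low or both high. Its expected size is $N/9$, so $|J'|\ge N/18$ except with probability $e^{-N/72}$. Condition on such a set $J'$ and on the pairs outside it. For each gadget in $J'$, draw and fix a low pair and a high pair, and let a fair coin select one. Turning a coin from high to low decreases $U$ by at least $\sigma$.

Coin vectors with fewer than $|J'|/4$ highs have probability at most $e^{-|J'|/8}\le e^{-N/144}$. Every other vector with $U<\tau+\sigma$ has at least $|J'|/4$ neighbors with $U<\tau$, and every vector has only $|J'|$ neighbors. Thus $F(\tau+\sigma)\le4F(\tau)+\zeta$, which implies (6).

We next use the light gadgets to produce many slopes at nearly equal cost. In every state fix a *representative* that attains its price. The *displacement* of an ordered pair of states is the slope of the second representative minus that of the first. A pair of middle states of a light gadget is *close* if its prices differ by at most $\sigma/(mL)$. Dividing the range of middle prices into $mL$ equal intervals and applying the Cauchy–Schwarz inequality gives at least $h^2/(mL)$ close pairs.

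Each displacement $e$ belongs to at most $h$ middle pairs of a gadget. So for a finite set $\mathcal A\subset\mathbb R$, the sum of $|\mathcal A\cap(\mathcal A+e)|$ over these pairs is at most $h|\mathcal A|^2$. If $0<|\mathcal A|<mL$, at most $2hmL\le h^2/(2mL)$ of the terms exceed $|\mathcal A|/2$. Hence at least $h^2/(2mL)$ close pairs satisfy

$$|\mathcal A\cup(\mathcal A+e)|\ge\tfrac32|\mathcal A|. \tag{7}$$

Let $J$ be the set of light gadgets with no chosen low state. Start with $\mathcal A_1=\dots=\mathcal A_m=\{0\}$ and scan $J$ in order. *Accept* a gadget with label $i$ if $|\mathcal A_i|<mL$ and its pair is close and satisfies (7) for $\mathcal A_i$. In that case replace $\mathcal A_i$ by $\mathcal A_i\cup(\mathcal A_i+e)$. Since $(3/2)^L\ge w\ge mL$, a set reaches size at least $mL$ after at most $L$ acceptances. Let $\mathcal E$ be the event that all $m$ sets do so. It depends only on the light gadgets.

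The expected size of $J$ is $2N/9$, so the event $\mathcal J=\{|J|\ge N/9\}$ fails with probability at most $\zeta$. Fix $\tau$, a set $J$ with $|J|\ge N/9$, and the pairs of the other light gadgets. Reweight the distribution of the pairs and labels in $J$ in proportion to $G(\tau-U')$.

A gadget in $J$ has $4mh^2$ possible outcomes. Given all the other outcomes, (6) shows that one with a middle pair has at least a quarter of the largest weight. It therefore has conditional probability at least $1/(16mh^2)$. By averaging, this remains true when we condition only on the gadgets scanned earlier.

While $|\mathcal A_i|<mL$, each gadget is thus accepted with label $i$ with conditional probability at least $1/(32m^2L)$. A binomial variable with $|J|$ such trials has mean at least $8L$, and is below $L$ with probability at most $e^{-L}\le1/(2m)$. So $\mathcal E$ has reweighted probability at least $1/2$. Together with (6), this gives

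$$\begin{aligned}\Pr[\mathrm{lo}(C')<\tau+2\sigma]&\le\zeta+16\,\mathbb E[1_{\mathcal J}\,G(\tau-U')]\\&\le\zeta+32\,\mathbb E[1_{\mathcal E}\,G(\tau-U')]\\&\le33\zeta+32\Pr[\mathcal E,\ \mathrm{lo}(C')<\tau].\end{aligned} \tag{8}$$

Finally, fix all pairs and labels so that $\mathcal E$ holds. Within label $i$, let each accepted gadget use either of its two representatives, and let every other gadget use its cheaper one. The resulting vectors have at least $mL$ distinct slopes. Each costs at most $\sigma/m$ more than the minimum for the merged gadget.

Except with probability $m^2e^{-L}\le1/2$, every $\varphi_i$ maps these slopes onto $\{1,\dots,m\}$. The cell is then valid, and $\mathrm{hi}(C')\le\mathrm{lo}(C')+\sigma$. So the last probability in (8) is at most $2\Pr[\mathrm{hi}(C')<\tau+\sigma]$. Replace $\tau$ by $\tau-\sigma$ and use $\sigma\ge\mu(Q)$. □

### 3.2 Chains of cells

A *chain* of length $K$ and error $\delta$ in a system $C$ is a random sequence $Y_1,\dots,Y_K$ of nonempty sets of its points such that, for every $t$ and every $Q$ with $\mu(Q)>0$:

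(i) $\min_{y\in Y_t}Q\cdot y\le\mathrm{hi}(C)$ always holds;

(ii) given any possible values of $Y_1,\dots,Y_{t-1}$, inequality (3) with $Q_t=Q$ fails with probability at most $\delta$.

An initial segment of a chain is a chain. The set of all points is a chain of length 1 and error 0. Put $R=w^L$ and $E=\lfloor N/(144\ln R)\rfloor$.

**Lemma 3.2** *Let $C$ be an $(N,D)$–system with $m,E>0$. If every $(m,m)$–system has a chain of length $K'$ and error $\delta'$, then $C$ has a chain of length $EK'$ and error $1560w^2(\delta'+1/R)$.*

**Proof.** A *halfspace* is a set $H=\{y\in\{0,1\}^w\mid Q\cdot y<\tau\}$. There are at most $2\sum_{i=0}^w\binom{2^w-1}{i}\le2^{w^2}$ of them (Cover [4]). Say that $H$ *captures* a cell if the cell is valid and $H$ contains a point for every choice of one state per gadget. This is equivalent to $\mathrm{hi}(C')<\tau$. Similarly, $H$ meets the cell exactly when $\mathrm{lo}(C')<\tau$.

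For $e=1,\dots,E$, put $\theta_e=R^{e-E-1}\ge e^{-N/144}$, where the last expression is the usual exponential. Draw a sample of $2w^2/\theta_e$ independent cells. As in the construction of nets by Haussler and Welzl [8], we require two properties of it.

- A halfspace that captures a random cell with probability above $\theta_e$ captures a cell of the sample.
- A halfspace that meets a random cell with probability at most $130\theta_e$ meets at most $1560w^2$ cells of the sample.

For a single halfspace, the first fails with probability at most $\exp(-2w^2)$. By Chernoff's bound, the second fails with probability at most $2^{-1560w^2}$. So both hold for all halfspaces with probability at least $1/2$. Draw the $E$ samples independently, each conditioned on these properties.

In every valid sampled cell $C'$, independently draw a chain $Y^{C'}_1,\dots,Y^{C'}_{K'}$. Let $Y_{e,i}$ be the union of the sets $Y^{C'}_i$ over the valid cells of sample $e$. Order the pairs $(e,i)$ lexicographically.

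Fix $(e,i)$ and $Q$, and let $\tau$ be the minimum of $\mathrm{hi}$ over sample $e$. For every finite $\tau'\le\tau$, the first property and Lemma 3.1 show that a fresh random cell satisfies

$$\Pr[\mathrm{lo}(C')<\tau'+\mu(Q)]\le130\theta_e<1. \tag{9}$$

Every cell has $\mathrm{lo}(C')\le\mathrm{hi}(C)$, so (9) forces $\tau\le\mathrm{hi}(C)$. In particular, the sample contains a valid cell. Property (i) for a cell attaining $\tau$ gives $\min_{y\in Y_{e,i}}Q\cdot y\le\tau$. This proves (i).

For (ii), condition on samples $1,\dots,e$, on the chains of the earlier samples, and on the first $i-1$ sets of every chain of sample $e$. This information determines $\tau$ and all the sets before $Y_{e,i}$. Only points of $H=\{y\mid Q\cdot y<\tau+\mu(Q)\}$ can violate (3).

The later samples contain at most $4w^2/(R\theta_e)$ cells, and conditioning a sample at most doubles probabilities. By (9), one of these cells meets $H$ with probability at most $1040w^2/R$.

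At most $1560w^2$ cells of sample $e$ meet $H$. For each valid one, its own chain violates (3) at step $i$ with conditional probability at most $\delta'$. If none of these events occurs, (3) holds for $Y_{e,i}$. Averaging over the additional information proves (ii). □

**Lemma 3.3** *Fix $\gamma>0$ and let $w$ be sufficiently large. Suppose that there is an $(N,D)$–system with $\min\{N,D\}\ge\frac12\ln^3w$ whose points all have positive slope. Then every randomized algorithm needs at least $N\min\{N,D\}/w^\gamma$ calls.*

**Proof.** We claim that, for each fixed $k\ge0$, every $(M,M)$–system has a chain of length

$$\Omega\big(M^{2-2^{1-k}}/\ln^{4k}w\big)$$

and error $O(w^{2k})/R$, with constants depending only on $k$. The chain of length 1 settles $k=0$. For $k\ge1$ it also settles the cases $m=0$ and $E=0$, because then $M=O(\ln^2w)$. Otherwise $m=\Omega(\sqrt M/\ln w)$ and $E=\Omega(M/\ln^2w)$, and Lemma 3.2 gives the induction step.

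Choose $k$ with $2^{-k}<\gamma$ and apply Lemma 3.2 once more, to the given system. This gives a chain of length

$$\Omega\big(N\min\{N,D\}^{1-2^{-k}}/\ln^{4k+4}w\big)$$

and error $\delta=O(w^{2k+2})/R$. Shorten it to $K=\lceil N\min\{N,D\}/w^\gamma\rceil\le w^2$. Then $K\delta\le0.1$ for large $w$.

If the seeker names a vector with $\mu(Q_t)=0$, perturb it so that it takes distinct values on the cube and keeps all its strict inequalities. Inequality (3) for the perturbed vector implies (3) for $Q_t$. The hider thus wins with probability at least $0.9$, and Lemma 2.2(b) applies. □

We can now state the main result of this section.

**Theorem 3.1** *For every $\gamma>0$ there is a $w_0$ such that, for all $w\ge w_0$ and $\epsilon\ge0$, every randomized algorithm for the stability radius needs at least*

$$w^{1-\gamma}\min\{T,w^{1/3}\}$$

*calls when $n$ is unrestricted. For rational $\epsilon$ this holds with $n$ polynomial in $w$ and $\log T$.*

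**Proof.** Let $\bar y$ have $\lceil w/2\rceil$ ones. Put $T'=\min\{T,\lfloor w^{1/3}\rfloor\}$ and $\ell=\max\{T',\lceil\ln^3w\rceil\}\le w^{1/3}$. Form $\lfloor w/(2\ell)\rfloor$ gadgets, each with $\ell$ coordinates where $\bar y$ is 1 and $\ell$ where it is 0.

For $0\le i<T'$ and $1\le j\le\ell$, let state $(i,j)$ consist of one vector with $i$ ones in the first part and $j$ ones in the second. As in (5), these $\ell T'$ states have distinct positive slopes.

Discard at most five gadgets, and at most five states of each, to obtain multiples of 6. Fix the unused coordinates arbitrarily. Then $N=\Theta(w/\ell)$ and $D=\Theta(\ell T')$, and both are at least $\frac12\ln^3w$. Since $\ell T'\le\ell^2\le w/\ell$, we have $N\min\{N,D\}=\Omega(wT')$. Apply Lemma 3.3 with $\gamma/2$. □

### 3.3 The tolerance radius

With relative perturbations, few coordinates suffice to produce many slopes. Take $\bar y=0$ and $\ell=\lfloor\log_2w\rfloor$. Form $\lfloor w/\ell\rfloor$ gadgets, each with costs $1,2,\dots,2^{\ell-1}$, and give any remaining coordinates cost 1. The $2^\ell-1$ nonzero vectors of a gadget have distinct positive slopes and serve as its states. After rounding to multiples of 6, we have $N\min\{N,D\}=\Omega(w^2/\log^2w)$. Lemma 3.3 gives the following.

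**Theorem 3.2** *For every $\gamma>0$, all sufficiently large $w$ and every $\epsilon\ge0$, a randomized algorithm for the tolerance radius needs at least $w^{2-\gamma}$ calls. This holds with $n$ polynomial in $w$ and with unstable coefficients in $\{1,\dots,w\}$.*

The exponent 2 is optimal. To show this we combine the isolation argument of Mulmuley, Vazirani and Vazirani [10], in the continuous form of Beier and Vöcking [1], with the random ordering technique of Chan [3].

**Theorem 3.3** *For $w\ge2$ and all $n$, $c$ and $\epsilon$, the tolerance radius with coefficients unrestricted in sign can be calculated without error in $O(w^2\log^2w)$ expected calls.*

**Proof.** Number the unstable variables so that $|d_1|\ge\dots\ge|d_w|$. Call $i$ *raised* in $y$ if $d_i\ne0$ and the $i$th term of $s(y)$ takes the larger of its two values. Divide $X$ into $w+1$ parts according to the first raised index, if any. On each part, either $s$ vanishes and the part can be ignored, or $s$ is positive and varies by a factor of at most $w$.

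A part is defined by fixing variables. One call with large penalties therefore optimizes over it or shows that it is empty. Visit the parts in random order. One call decides whether a part improves on the best ratio so far, and only then do we solve it. The $j$th part is solved with probability at most $1/j$, so $O(\log w)$ parts are solved in expectation.

It remains to solve one part in $O(w^2\log w)$ expected calls. Rescale so that $1\le s\le w$ on it. Let $\rho^*$ be its minimum ratio, and put $f=g-\rho^*s\ge0$. Minimizing $g-\rho s$ decides whether $\rho^*<\rho$, which permits bisection.

To *test* a solution $x$, make this call with $\rho$ equal to the ratio of $x$, and let $-M$ be the minimum. If $M=0$, we stop. Otherwise

$$\rho-M\le\rho^*\le\rho,\qquad M\le w(\rho-\rho^*)\le wf(x). \tag{10}$$

The algorithm works in phases. At the start of a phase it knows $\lambda>0$ and an interval of length at most $\lambda/(10w^2)$ that contains $\rho^*$. An initial test provides these. Let $\rho$ be the upper end of the interval. Draw $q$ uniformly from $[-1,1]^w$, maximize $q\cdot y-(g-\rho s)/\lambda$, and test the solution $x^\circ$ obtained. If the algorithm does not stop, put

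$$\lambda'=\min\{\lambda/2,\ M/w\}\le f(x^\circ).$$

The old interval or the one in (10) has length at most $w\lambda'$. So $O(\log w)$ bisection steps prepare the next phase, with $\lambda'$ in place of $\lambda$.

For the analysis, let $f(y)$ be the minimum of $f$ over the solutions in the part with unstable components $y$. Then $f(x^\circ)=f(y^\circ)$. The potential

$$\Psi(\lambda)=\mathbb E\max_y\{q\cdot y-f(y)/\lambda\}$$

lies in $[0,w]$ and cannot increase when $\lambda$ decreases. Let $y(q)$ be a maximizer. Call $q$ *isolating* if $y(q)$ beats every other $y$ by more than $1/(10w)$. If $q$ is not isolating, some $q_i$ is within $1/(10w)$ of the threshold at which the optimal $y_i$ changes. This threshold depends only on the other components of $q$. Hence $q$ is isolating with probability at least $0.9$. In that case $y^\circ=y(q)$, because $0\le(\rho-\rho^*)s/\lambda\le1/(10w)$.

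Let $f_0$ be a median of $f(y(q))$. With probability at least $0.4$, we have $f(x^\circ)\le f_0$. The algorithm then stops or has $\lambda'\le f_0$.

In the latter case, consider the isolating vectors $q$ with $f(y(q))\ge f_0$. They have measure at least $0.4$. For each of them, passing to $\lambda'$ lowers the value of $y(q)$ by at least $f_0(1/\lambda'-1/\lambda)\ge1/2$, and so lowers the maximum by at least $1/(10w)$. Thus $\Psi$ falls by at least $1/(25w)$. This can happen at most $25w^2$ times, so the expected number of phases is $O(w^2)$. □

Stopping this algorithm after three times the bound on its expected number of calls gives the worst–case bound stated in the introduction.
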